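# The limits of preservation in historical claims problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule for claims problems can be extended to problems with history by applying it to claims that include past losses, and then correcting the awards that exceed present claims. We call an extension operator *faithful* if it makes no correction when none is needed. Of the fourteen axioms studied by Gonçalves-Dosantos et al. (2025), exactly eight can be preserved by a faithful operator, and a single operator preserves all eight. They are the seven that the historical operator preserves, together with population monotonicity. The additional axiom has a price. A faithful operator that preserves it must evaluate the rule $n-1$ times on some $n$-agent problem, and this bound is attained. If the operator consults the rule only at the present endowment, it cannot also preserve resource monotonicity.

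***JEL numbers***: D63.

***Keywords***: claims, history, operator, population monotonicity, impossibility, lower bound.

## 1 Introduction

Since O'Neill (1982), claims problems have been the standard model for dividing an endowment that falls short of the claims on it (see Thomson, 2019). Many such problems recur, and agents who were rationed in the past expect this to count. Gonçalves-Dosantos, Martínez, Moreno-Ternero and Sánchez-Soriano (2025), henceforth GMMS, propose a way to make it count. Their *historical operator* adds past losses to present claims, applies a standard rule, and spreads any excess over present claims equally among the agents who can still receive it. They examine fourteen axioms and find that several are lost along the way.

We ask which of these losses can be avoided. The question needs a restriction, because an operator that ignores history preserves every axiom. We impose one requirement, *faithfulness*: if the rule, applied to the history-adjusted claims, gives nobody more than his present claim, then its recommendation stands. All other problems may be solved in any way.

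The study of preservation goes back to Thomson and Yeh (2008) and was continued by Hougaard et al. (2012). Extension operators have been analyzed for problems with baselines (Hougaard et al., 2013), for dynamic rationing (Moreno-Ternero and Vidal-Puga, 2021), and for exclusion thresholds (Calo-Blanco, 2026). These papers, like GMMS, determine what particular operators preserve. Our negative results apply to all faithful operators at once.

We first take a direct approach and construct an *exit operator*. It pays out the endowment gradually, and consults the rule again whenever an agent is fully honored. The process itself is borrowed. It is a relative of the simultaneous eating of Bogomolnaia and Moulin (2001), and it is the depletion process used in models of stockout-based substitution (Mahajan and van Ryzin, 2001; Honhon et al., 2010). We show that this operator preserves population monotonicity. On population monotonic rules, it also retains each of the seven axioms that the historical operator preserves. Combining the two operators, we preserve eight axioms.

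We then show that no faithful operator preserves any of the other six: claims monotonicity, composition up, composition down, self-duality, consistency, and order preservation in losses. The last of these appears among the preserved axioms in Theorem 1 of GMMS, so that entry has to be removed. Claims monotonicity cannot be rescued even if the rule satisfies all eight preservable axioms.

Next, we take an informational approach. The historical operator evaluates the rule once. We prove that a faithful operator preserving population monotonicity needs $n-1$ evaluations in the worst case, and that the exit operator needs no more. Hence no change to the last stage of the GMMS procedure can preserve this axiom. We also classify the faithful operators that consult the rule only at the present endowment. They can preserve resource monotonicity or population monotonicity, but not both.

Section 2 presents the model. Section 3 determines which axioms can be preserved. Section 4 studies the information that this requires. Section 5 concludes.

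## 2 Model and basic concepts

### 2.1 Claims problems

Agents are indexed by the natural numbers. A **problem** $(N,c,E)$ consists of a finite set $N$ of $n$ agents, claims $c\in\mathbb R^N_+$, and an endowment $E$ with $0\le E\le C\equiv\sum_{i\in N}c_i$. An **allocation** is a vector $x$ with $0\le x\le c$ and $\sum_i x_i=E$. A **rule** $R$ selects an allocation for each problem. All awards are zero when $E=0$, so definitions are given for $E>0$.

We write $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the vector of ones. Minima and maxima of vectors are taken coordinatewise. The *proportional* rule selects $(E/C)c$. A *priority* rule honors claims in a given order until the endowment runs out.

The fourteen axioms are as follows, with $x=R(N,c,E)$. We call the first six **basic**.

- **Equal treatment of equals:** $c_i=c_j$ implies $x_i=x_j$.
- **Order preservation in gains:** $c_i\ge c_j$ implies $x_i\ge x_j$.
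- **Anonymity:** permuting the claims within $N$ permutes the awards.
- **Scale invariance:** $R(N,\alpha c,\alpha E)=\alpha x$ for $\alpha>0$.
- **Continuity:** $x$ is continuous in $(c,E)$.
- **Securement:** $x_i\ge\frac1n\min\{c_i,E\}$.
- **Resource monotonicity:** $x$ is nondecreasing in $E$.
- **Population monotonicity:** $x_M\le R(M,c_M,E)$ whenever $M\subseteq N$ and $\sum_{i\in M}c_i\ge E$.
- **Claims monotonicity:** $x_i$ is nondecreasing in $c_i$.
- **Order preservation in losses:** $c_i\ge c_j$ implies $c_i-x_i\ge c_j-x_j$.
- **Self-duality:** $x=c-R(N,c,C-E)$.
- **Composition up:** $R(N,c,E')=x+R(N,c-x,E'-E)$ for $E<E'\le C$.
- **Composition down:** $R(N,c,E')=R(N,x,E')$ for $E'<E$.
- **Consistency:** $x_M=R(M,c_M,\sum_{i\in M}x_i)$ for $M\subseteq N$.

### 2.2 Historical claims problems

A **history** $h$ is a finite sequence of past claims and allocations $(c^{(t)},x^{(t)})$ for $N$. Let $\Delta^c=\sum_tc^{(t)}$, $\Delta^x=\sum_tx^{(t)}$, and $\Delta=\Delta^c-\Delta^x$. The **history-adjusted claims** are $\tilde c=c+\Delta$. A **general rule** $S$ selects an allocation of $(N,c,E)$ for each **historical problem** $(N,c,E,h)$. An **operator** maps rules to general rules.

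Each $\Delta\in\mathbb R^N_+$ arises from the one-period history with claims $\Delta+\mathbf 1$ and allocation $\mathbf 1$. In examples we specify only $\Delta$, and always mean this history.

We use the general versions of the axioms adopted by GMMS:

- In the two order preservation axioms, the hypothesis becomes $c_i\ge c_j$, $\Delta^c_i\ge\Delta^c_j$ and $\Delta^x_i\le\Delta^x_j$. In equal treatment of equals, these are three equalities.
- In anonymity, scale invariance and continuity, the history is permuted, rescaled or varied along with the claims.
- In population monotonicity and consistency, the history is restricted to the subgroup.
- In the remaining axioms, the history is held fixed and $c$ denotes present claims.

An operator $\Lambda$ **preserves** an axiom if $\Lambda(R)$ satisfies its general version whenever $R$ satisfies the axiom.

**Faithfulness.** A general rule $S$ is a *faithful extension* of $R$ if, for each historical problem,
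$$R(N,\tilde c,E)\le c\quad\Longrightarrow\quad S(N,c,E,h)=R(N,\tilde c,E).$$
An operator $\Lambda$ is *faithful* if $\Lambda(R)$ is a faithful extension of $R$ for each $R$.

Let $\ell=\min\{c,R(N,\tilde c,E)\}$. For $w\in[0,E]^N$, define
$$\Pi_i(w)=\min\big\{c_i,\max\{\ell_i,w_i+\lambda\}\big\},$$
where $\lambda\in[-E,C]$ makes the coordinates sum to $E$. Such a $\lambda$ exists by the intermediate value theorem. The vector $\Pi(w)$ is unique, as each coordinate is nondecreasing in $\lambda$. In this notation, the **historical operator** of GMMS is
$$\Phi(R)(N,c,E,h)=\Pi\big(R(N,\tilde c,E)\big)=\min\{c,R(N,\tilde c,E)+\lambda\mathbf 1\},$$
where $\lambda$ can be taken to be nonnegative.

**Lemma 1.**

(a) *A general rule that always awards at least $\ell$ is a faithful extension of $R$. It satisfies securement if $R$ does.*

(b) *The vector $\Pi(w)$ is continuous in $(w,\ell,c,E)$, and it commutes with permutations and rescalings. If $w_i\ge w_j$, $\ell_i\ge\ell_j$ and $c_i\ge c_j$, then $\Pi_i(w)\ge\Pi_j(w)$.*

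*Proof.* (a) If $R(N,\tilde c,E)\le c$, then $\ell$ sums to $E$ and is the only allocation that is at least $\ell$. Under securement, $\ell_i\ge\min\{c_i,\frac1n\min\{\tilde c_i,E\}\}\ge\frac1n\min\{c_i,E\}$.

(b) Along a convergent sequence of data, the values of $\lambda$ are bounded, and each of their limit points solves the limit equation. Continuity then follows from the uniqueness of $\Pi(w)$. The other statements are immediate from the formula. ∎

The next result is the part of Theorem 1 of GMMS that we use. We include a short proof.

**Proposition 1.** *The historical operator is faithful. It preserves the basic axioms and resource monotonicity.*

*Proof.* Lemma 1 gives everything but resource monotonicity. Let $r\le r'$ be the awards of $R$ for $\tilde c$ at endowments $E<E'$. Let $x,x'$ be the awards of $\Phi(R)$, with parameters $\lambda,\lambda'\ge0$. If $\lambda'\ge\lambda$, then $x'\ge x$. Otherwise, for each $i$,
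$$r_i-x_i=\max\{r_i-c_i,-\lambda\}\le\max\{r'_i-c_i,-\lambda'\}=r'_i-x'_i .$$
Both sides sum to zero over $N$, so they are equal, and $x'-x=r'-r\ge0$. ∎

## 3 The direct approach

### 3.1 An exit operator

A **schedule** on $N$ with total $E>0$ assigns to each nonempty $A\subseteq N$ a vector $\rho(A)\in\mathbb R^N_+$ that vanishes outside $A$ and sums to $E$. It is *monotone* if $\rho_i(B)\le\rho_i(A)$ whenever $i\in A\subseteq B$. It is *positive* if $\rho_i(A)>0$ whenever $i\in A$.

Given a schedule and claims $c$ with $C\ge E$, the **exit process** is the path $x(t)$, $t\in[0,1]$, that starts at $0$ and moves with velocity $\rho(A(t))$, where
$$A(t)=\{i\in N:x_i(t)<c_i\}$$
is the set of *active* agents. As $\sum_ix_i(t)=tE$, this set is nonempty for $t<1$. It can only shrink, so the path is uniquely defined and has finitely many linear pieces. Its endpoint $X(\rho,c)=x(1)$ is an allocation.

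A rule $R$ and a historical problem determine a schedule. Let $y^A$ equal $\tilde c$ on $A$ and zero elsewhere, and let $Y^A=\sum_{i\in A}\tilde c_i$. For $i\in A$, set
$$
\rho_i(A)=\begin{cases}R_i(N,y^A,E)&\text{if }Y^A\ge E,\\[2pt] \tilde c_i+\dfrac{E-Y^A}{|A|}&\text{if }Y^A<E.\end{cases}\tag{1}
$$
The two formulas agree when $Y^A=E$. Note that $\rho(N)=R(N,\tilde c,E)$.

**Exit operator.** For each rule and each historical problem,
$$\Psi(R)(N,c,E,h)=\begin{cases}\rho(N)&\text{if }\rho(N)\le c,\\ X(\rho,c)&\text{otherwise.}\end{cases}$$

This operator is faithful by definition. To illustrate it, take the example with which GMMS show that $\Phi$ does not preserve population monotonicity. The rule is proportional, $c=(2,15,1)$, $\Delta=(1,20,100)$ and $E=15$. Without agent 3, both operators select $(45/38,525/38)$. When agent 3 arrives, $\Phi$ selects $(2,12,1)$, so agent 1 gains. Instead, $\Psi$ selects $(42/38,490/38,1)$, and both incumbents contribute.

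We need two lemmas about the process.

**Lemma 2.** *Let $\rho$ be a schedule on $N$, with total at most $C$.*

(a) *If $\rho$ is monotone, then $X(\rho,c)\ge\min\{c,\rho(N)\}$.*

(b) *If $c_i\ge c_j$ and $\rho_i(A)\ge\rho_j(A)$ for each $A$ containing $i$ and $j$, then $X_i(\rho,c)\ge X_j(\rho,c)$.*

(c) *Let $\sigma$ be a schedule on $M\subseteq N$, with total at most $\sum_{i\in M}c_i$. If $\rho_i(B)\le\sigma_i(A)$ whenever $i\in A\subseteq M$ and $A\subseteq B\subseteq N$, then $X_i(\rho,c)\le X_i(\sigma,c_M)$ for each $i\in M$.*

*Proof.* Agent $i$ either receives $c_i$ or is active throughout. In the first case, (a) and (b) are clear. In the second, his rate is always at least $\rho_i(N)$ under (a), and at least the rate of $j$ under (b).

For (c), let $x$ and $z$ be the paths for $\rho$ and $\sigma$, with active sets $B(t)$ and $A(t)$. Divide $[0,1)$ into finitely many intervals $[s,s')$ on which both sets are constant. Suppose that $x_M(s)\le z(s)$, which holds at $s=0$. Then $A(s)\subseteq B(s)$. For $i\in A(s)$, the coordinate $z_i$ grows at least as fast as $x_i$ on the interval. For $i\in M\setminus A(s)$, we have $z_i=c_i\ge x_i$. Thus $x_M(s')\le z(s')$, and induction completes the proof. ∎

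**Lemma 3.** *The map $X$ is continuous at each $(\rho,c)$ for which $\rho$ is monotone or positive.*

*Proof.* There is a constant $K$ such that, for all nonempty $U\subseteq A$,
$$\|\rho(A)-\rho(U)\|_1\le K\sum_{i\notin U}\rho_i(A).\tag{2}$$
If $\rho$ is monotone, (2) holds with equality for $K=2$. If $\rho$ is positive, the sum is positive unless $A=U$, and there are finitely many pairs.

Let $(\rho^k,c^k)\to(\rho,c)$, with paths $x^k$ and active sets $A^k(t)$. The paths are uniformly Lipschitz. By the Arzelà–Ascoli theorem, it suffices to show that any uniform limit $z$ of a subsequence is the path for $(\rho,c)$.

Such a limit is continuous and nondecreasing, with $z(0)=0$, $z\le c$ and $\sum_iz_i(t)=tE$. The set $U(t)=\{i:z_i(t)<c_i\}$ is therefore nonempty on $[0,1)$, and it is constant on each of finitely many half-open intervals. Take $[s,s']$ inside one of them, with $U(t)=U$. For large $k$, we have $A^k(t)\supseteq U$ throughout $[s,s']$. By (2) and $\rho^k\to\rho$,
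$$
\begin{aligned}
\|x^k(s')-x^k(s)-(s'-s)\rho(U)\|_1&\le K\int_s^{s'}\sum_{i\notin U}\rho_i(A^k(t))\,dt+o(1)\\
&=K\sum_{i\notin U}\big(x^k_i(s')-x^k_i(s)\big)+o(1).
\end{aligned}
$$
The last sum tends to zero, as $z_i(s)=z_i(s')=c_i$ for $i\notin U$. Hence $z$ moves with velocity $\rho(U(t))$, as required. ∎

### 3.2 Preservation of axioms

We begin with what can be preserved.

**Theorem 1.** *Let $R$ be population monotonic. Then $\Psi(R)$ is population monotonic. It also satisfies each basic axiom that $R$ satisfies, and it is resource monotonic if $R$ is.*

*Proof.* Suppose that $Y^A\ge E$. The vector $R(N,y^A,E)$ vanishes outside $A$, and on $A$ it is at most $R(A,\tilde c_A,E)$. Both vectors sum to $E$, so
$$\rho_i(A)=R_i(A,\tilde c_A,E)\quad\text{for each }i\in A.\tag{3}$$

The schedule (1) is monotone. To see this, let $i\in A\subseteq B$. If $Y^A\ge E$, use (3) and population monotonicity. If $Y^A<E\le Y^B$, then $\rho_i(B)\le\tilde c_i\le\rho_i(A)$. If $Y^B<E$, then $(E-Y^B)/|B|\le(E-Y^A)/|A|$.

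By Lemma 2(a), $X(\rho,c)\ge\ell$. In particular, $X(\rho,c)=\rho(N)$ when $\rho(N)\le c$. Thus $\Psi(R)$ selects $X(\rho,c)$ in every problem. We now take the axioms in turn.

- *Population monotonicity.* By (1) and (3), the schedule of the problem restricted to $M$ is the restriction of $\rho$ to subsets of $M$. As $\rho$ is monotone, Lemma 2(c) applies.
- *Resource monotonicity.* Let $\rho$ and $\sigma$ be the schedules for $E<E'$. Then $\rho(A)\le\sigma(A)$ for each $A$. This follows from resource monotonicity if $E'\le Y^A$, from $\rho(A)\le y^A\le\sigma(A)$ if $E\le Y^A<E'$, and from (1) otherwise. Hence $\rho_i(B)\le\rho_i(A)\le\sigma_i(A)$ for $i\in A\subseteq B$, and Lemma 2(c) applies with $M=N$.
- *Order preservation in gains.* The hypothesis of the axiom gives $c_i\ge c_j$ and $\tilde c_i\ge\tilde c_j$. Then $\rho_i(A)\ge\rho_j(A)$ whenever $i,j\in A$, and Lemma 2(b) applies.
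- *Equal treatment of equals.* Here $\rho_i(A)=\rho_j(A)$ whenever $i,j\in A$. Apply Lemma 2(b) in both directions.
- *Continuity.* The schedule (1) is continuous in $(\tilde c,E)$ for $E>0$, so Lemma 3 applies. At $E=0$, continuity holds because awards are at most $E$.
- *Anonymity and scale invariance.* Both (1) and the exit process commute with permutations and rescalings.
- *Securement.* This follows from Lemma 1(a). ∎

We now turn to what cannot be preserved.

**Theorem 2.** *For each of order preservation in losses, self-duality, composition down, composition up, consistency, and claims monotonicity, there is a rule that satisfies the axiom and has no faithful extension that does. For claims monotonicity, the rule can be chosen to satisfy the basic axioms, resource monotonicity and population monotonicity as well.*

*Proof.* In each case, $S$ is a faithful extension of the rule under discussion. We assume that $S$ satisfies the axiom and reach a contradiction. Successors and predecessors in $\{1,2,3\}$ are taken cyclically.

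**Order preservation in losses, self-duality, and composition down.** The proportional rule satisfies all three. Let $c=(2,2)$ and $\Delta=(2,0)$. By faithfulness, $S$ selects $(2E/3,E/3)$ for $E\le3$.

At $E=3$ the losses are $(0,1)$, whereas order preservation requires agent 1 to lose at least as much as agent 2.

At $E=2$, self-duality requires $(1,1)$, whereas $S$ selects $(4/3,2/3)$.

Finally, take the awards $(2,1)$ at $E=3$ as present claims, and let the endowment be $1$. The adjusted claims are $(4,1)$, so $S$ selects $(4/5,1/5)$. Composition down requires $(2/3,1/3)$.

**Composition up.** Let $R$ honor claims in increasing order of the agents' indices, with one exception. If $N=\{1,2,3,4\}$ and all claims $y_i$ are positive, one agent moves to the front. With $L=\{i\le3:y_i<1\}$, this agent is
$$
\begin{cases}4&\text{if }L=\varnothing,\\ i+1&\text{if }L=\{i\}\text{ or }L=\{i,i+1\},\\ 1&\text{if }L=\{1,2,3\}.\end{cases}
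$$
Lowering this agent's claim to another positive value leaves him at the front. Once his claim is zero, the natural order applies. Hence the order among agents with positive remaining claims never changes as payments are made, and $R$ satisfies composition up.

Let $c=(1,1,1,0)$ and $\Delta=e_4$, and let $x(t)$ be the allocation that $S$ selects at endowment $t$. Take $0<s<1/2$. After $x(s)$ is paid, the adjusted claims are $\mathbf 1-x(s)$. They are all positive, and $L$ is the support of $x(s)$, which is nonempty. So the front agent $j(s)$ belongs to $\{1,2,3\}$, and his remaining present claim is at least $1-s$. By faithfulness and composition up,
$$x(1/2)=x(s)+(1/2-s)\,e_{j(s)}.\tag{4}$$
Let $s\to0$ along a sequence on which $j(s)$ equals some fixed $i$. This gives $x(1/2)=e_i/2$. Then (4) at $s=1/4$ forces both $x(1/4)=e_i/4$ and $j(1/4)=i$. But the former gives $L=\{i\}$, so $j(1/4)=i+1$.

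**Consistency.** We first specify how a subset of $\{1,2,3\}$, each member claiming $3$, divides an amount $F$. A single agent receives $F$.

- A pair $\{i,i+1\}$ divides $F$ equally if $F\le2$. If $2<F<3$, agent $i$ receives $F-1$ and agent $i+1$ receives $1$. If $F\ge3$, the agent with the smaller index receives $3$, and the other receives the rest.
- The triple divides $F$ equally if $F<3$. Otherwise, agent 1 receives $3$, and $\{2,3\}$ divides the rest as a pair.

These prescriptions are consistent. If the triple has $F<3$, each pair holds less than $2$, equally divided. If it has $F\ge3$, the pair $\{2,3\}$ is treated correctly by definition, and each pair $\{1,j\}$ holds at least $3$, of which agent 1 has $3$.

In an arbitrary problem, let $R$ give priority to the group of agents in $\{1,2,3\}$ whose claim is exactly $3$, dividing their share as above. The other agents follow in the natural order. The rule $R$ is consistent, because it is consistent within each of the two groups and gives the first priority over the second.

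Let $c=(2,2,2)$, $\Delta=\mathbf 1$ and $E=7/2$, and let $x$ be the allocation that $S$ selects. When a pair divides less than $3$, the rule gives each member less than $2$. So, by consistency and faithfulness, $x$ follows the above prescription on each pair that holds less than $3$.

Some agent $j$ has $x_j>1$. If $x_{j-1}+x_j<3$, the prescription for $\{j-1,j\}$ gives $x_j\le1$, a contradiction. Otherwise $x_{j+1}\le1/2$, and so $x_j+x_{j+1}<3$. The prescription for $\{j,j+1\}$ then gives $x_j=x_{j+1}\le1/2$, again a contradiction.

**Claims monotonicity.** As in the GMMS counterexample for $\Phi$, we let one agent's claim shift resources between two others. We perturb the truncated proportional rule,
$$T_i(N,c,E)=\frac{\min\{c_i,E\}}{\sum_{j\in N}\min\{c_j/E,1\}}.$$
The denominator lies in $[1,n]$ and is nonincreasing in $E$. It is then immediate that $T$ satisfies the basic axioms and the three monotonicity axioms.

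*The rule.* Let $z=c/E$, and let $z_{[1]}\ge z_{[2]}\ge\cdots$ be its decreasing rearrangement, padded with zeros. With $z^*=(0.7,0.6,0.5,0,0,\dots)$, define
$$\chi=\max\Big\{0,\;0.01-\sum_k|z_{[k]}-z^*_k|\Big\}.$$
Rearrangement does not increase $\ell_1$ distances, so $\chi$ is $1$-Lipschitz in $z$.

Where $\chi>0$, we have $Z\equiv\sum_iz_i\in(1.79,1.81)$ and $T_i=Ez_i/Z$. The three largest claims belong to agents $a_1,a_2,a_3$, in decreasing order, whom we call *leaders*. Each leader has $z_i\in(0.49,0.71)$, at distance more than $0.09$ from every other coordinate of $z$.

Let $\delta=10^{-5}$ and $f(s)=\min\{1,\max\{0,s/\delta\}\}$. Where $\chi>0$, put
$$g_{a_1}=f\Big(\frac{c_{a_2}}{c_{a_3}}-\frac65\Big),\qquad g_{a_2}=f\Big(\frac{c_{a_1}}{c_{a_3}}-\frac75\Big),\qquad g_{a_3}=-g_{a_1}-g_{a_2}.$$
In all other cases, put $g_i=0$. Then $|g_i|\le2$. Moreover, on each connected component of $\{\chi>0\}$, the term $g_i$ is nondecreasing in $c_i$ and does not depend on $E$. Define
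$$R=T+0.01\,E\chi g .$$

*Basic axioms.* The perturbation sums to zero, and it is continuous, anonymous and scale invariant. It affects only leaders, each by at most $0.0002E$. For a leader, $T_i$ lies more than $0.1E$ from both $c_i/3$ and $c_i$, and more than $0.04E$ from every other $T_j$. Also, $n\ge3$ when $\chi>0$. Hence $R$ is a rule and satisfies the basic axioms.

*Claims and resource monotonicity.* The rule $R$ is continuous and equals $T$ outside the open set $\{\chi>0\}$. So it suffices to check these axioms for leaders, along segments inside that set. There,
$$\frac{\partial T_i}{\partial c_i}=\frac{Z-z_i}{Z^2}>0.3,\qquad\frac{\partial T_i}{\partial E}=\frac{z_i}{Z}>0.27 .$$
The function $E\chi$ is $1$-Lipschitz in $c_i$ and $2$-Lipschitz in $E$. Hence $i$'s perturbation falls at a rate of at most $0.02$ in $c_i$, and at most $0.04$ in $E$. Both axioms follow.

*Population monotonicity.* It suffices to add one agent. Let his claim be $tE$, let $\tau=\min\{t,1\}$, and use primes for the enlarged problem. We have $|\chi'-\chi|\le\tau$. If $\chi$ and $\chi'$ are both positive, then $t=Z'-Z<0.02$, so the leaders and their values of $g$ are unchanged. In all cases, therefore, the perturbation of an incumbent $i$ changes by at most $0.02E\tau$.

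It changes only if $i$ is a leader in one of the two problems. In that case $z_i\in(0.49,0.71)$, and the sum $W$ of $\min\{z_j,1\}$ over the incumbents is less than $1.81$. Thus
$$T_i-T'_i=\frac{Ez_i\tau}{W(W+\tau)}\ge0.09E\tau,$$
and $R'_i\le R_i$.

*The contradiction.* Let $E=1$ and $c=(0.7,\,0.6,\,\frac5{18}-5\delta)$. Choose $\Delta=(0,0,\Delta_3)$ so that $\tilde c=(0.7,0.6,0.5)$, and let $x$ be the allocation that $S$ selects.

Raise $c_1$ by $\delta/2$. At the new adjusted claims, $g=(0,1,-1)$ and $0.01\chi>5\delta$. So
$$R_1\le\tfrac7{18}+\tfrac\delta2,\qquad R_2\le\tfrac6{18}+10^{-4},\qquad R_3\le\tfrac5{18}-5\delta .$$
No award exceeds the corresponding present claim, so $S$ agrees with $R$ at the new problem. Claims monotonicity gives $x_1\le\frac7{18}+\frac\delta2$.

Raising $c_2$ by $\delta/2$ instead, we obtain $g=(1,0,-1)$ and, in the same way, $x_2\le\frac6{18}+\frac\delta2$. As $x_3\le c_3$, the awards sum to at most $1-4\delta<E$. ∎

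The first example applies to the historical operator, which is faithful. Thus $\Phi$ does not preserve order preservation in losses as GMMS formulate it. Their argument compares the quantities $c_i-R_i(N,\tilde c,E)$, whereas the standard axiom orders the quantities $\tilde c_i-R_i(N,\tilde c,E)$.

The two theorems settle the question posed in the introduction.

**Theorem 3.** *A subset of the fourteen axioms is preserved by some faithful operator if and only if it contains only basic axioms, resource monotonicity, and population monotonicity.*

*Proof.* Necessity is Theorem 2. For sufficiency, let $\Lambda(R)=\Psi(R)$ if $R$ is population monotonic, and $\Lambda(R)=\Phi(R)$ otherwise. By Theorem 1 and Proposition 1, this operator is faithful and preserves all eight axioms. ∎

## 4 The informational approach

The operator in Theorem 3 uses much more information about the rule than the historical operator does. We now show that additional information is unavoidable, both in the number of problems consulted and in their endowments.

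A **procedure** for an operator $\Lambda$ receives a historical problem and has access to the rule $R$ through *evaluations*. In each one, it names any standard problem and learns the allocation that $R$ selects. It is deterministic, and each step may depend on the previous answers. It stops by announcing $\Lambda(R)(N,c,E,h)$.

**Theorem 4.** *Let $n\ge2$. There are a historical problem with $n$ agents and a priority rule on which every procedure, for every faithful operator that preserves population monotonicity, makes at least $n-1$ evaluations. The exit operator has a procedure that never makes more than $n-1$ evaluations on problems with $n$ agents.*

*Proof.* The exit operator needs $\rho(A)$ only for $A=N$ and for the successive active sets. These sets form a decreasing chain. A singleton needs no evaluation, since $\rho(\{i\})=Ee_i$. So $n-1$ evaluations suffice.

For the lower bound, let $N=\{1,\dots,n\}$, $E=1$, $c_i=2^{1-i}$ and $\Delta_i=1-c_i$. All adjusted claims equal $1$. As $c_1=1$, every subgroup containing agent 1 also defines a historical problem with this endowment. Let $P$ be the priority rule that serves agents in *decreasing* order of their indices.

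Suppose that a procedure for a faithful operator $\Lambda$ preserving population monotonicity announces $x$ after at most $n-2$ evaluations of $P$. Any rule that agrees with $P$ on the evaluated problems leads to the same $x$. We construct two such rules.

Define the *level* of a standard problem $(M,y,F)$ as the largest $i\in M$ with $y_i=1$, if there is one. Some $k\in\{2,\dots,n\}$ is not the level of any evaluated problem.

*First rule.* Let $R'$ be as $P$, except that agent $k$ moves to the end of the line whenever $y_k=F=1$. An arrival never changes the relative order of the incumbents, so $R'$ is population monotonic.

An evaluated problem with $y_k=F=1$ has a level larger than $k$. Its endowment is therefore exhausted before $k$ is reached, and moving $k$ has no effect. Thus $R'$ agrees with $P$ on all evaluated problems.

For the group $\{1,k\}$, the rule $R'$ gives everything to agent 1, whose present claim is $1$. By faithfulness, so does $\Lambda(R')$. Population monotonicity then yields
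$$x_k=0.\tag{5}$$

*Second rule.* Choose an agent $m>n$ who appears in no evaluated problem. Let $R''$ be as $P$, except when $m$ is present and $y_m=F=1$. In that case, $m$ is first paid $1-c_k$, the others follow in the order of $P$, and the rest of $m$'s claim comes last. An arrival only inserts claims into the line, so $R''$ is population monotonic. It agrees with $P$ on all evaluated problems.

Set $c_m=1$ and $\Delta_m=0$. For the group $\{1,\dots,k,m\}$, the rule $R''$ gives $1-c_k$ to agent $m$ and $c_k$ to agent $k$. By faithfulness, so does $\Lambda(R'')$.

By population monotonicity, agent $k$ receives at least $c_k$ in the group $\{1,\dots,k\}$. The agents before him thus receive at most $1-c_k$ in that group. Applying population monotonicity again, now between that group and $N$, we get
$$\sum_{i<k}x_i\le1-c_k.\tag{6}$$

Finally, $\sum_{i>k}x_i\le\sum_{i>k}c_i<c_k$. Together with (5) and (6), this gives $\sum_ix_i<1$, a contradiction. ∎

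Our last result places no limit on the number of evaluations, but confines them to the endowment that is actually available.

**Locality.** An operator $\Lambda$ is *local* if the following holds for each $E$. Whenever $R$ and $R'$ agree on all problems with endowment $E$, the general rules $\Lambda(R)$ and $\Lambda(R')$ agree on all historical problems with endowment $E$.

Both $\Phi$ and $\Psi$ are local.

**Theorem 5.** *A subset of the fourteen axioms is preserved by some local faithful operator if and only if it contains only basic axioms and at most one of resource monotonicity and population monotonicity.*

*Proof.* We start with sufficiency. Proposition 1 covers the basic axioms together with resource monotonicity.

For population monotonicity, we modify the exit operator so that it also behaves well on rules that violate this axiom. Given the schedule (1), let
$$\theta=\frac1E\max_{i\in A\subseteq B\subseteq N}\big(\rho_i(B)-\rho_i(A)\big)\in[0,1],$$
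and define a new schedule by
$$\hat\rho_i(A)=(1-\theta)\rho_i(A)+\theta\frac{E}{|A|}\quad\text{for }i\in A.$$
Let $\Omega(R)(N,c,E,h)=\Pi\big(X(\hat\rho,c)\big)$. The operator $\Omega$ is local.

- By Lemma 1(a), it is faithful and preserves securement.
- The schedule $\hat\rho$ is monotone if $\theta=0$ and positive if $\theta>0$. So Lemmas 3 and 1(b) show that $\Omega$ preserves continuity.
- Lemmas 2(b) and 1(b) show that it preserves order preservation in gains and equal treatment of equals.
- Every step commutes with permutations and rescalings, so it preserves anonymity and scale invariance.
- If $R$ is population monotonic, then $\theta=0$ and $\ell\le X(\rho,c)\le c$. Hence $\Omega(R)=\Psi(R)$, which is population monotonic by Theorem 1.

We turn to necessity. By Theorem 2, it suffices to show that no local faithful operator $\Lambda$ preserves both resource monotonicity and population monotonicity. Suppose that one does. Let
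$$N=\{1,2,3,4\},\qquad c=(2,2,2,0),\qquad\Delta=(0,0,0,2).$$

For $j=1,2$, let $P^j$ be the priority rule that serves agent 4 first, agent $j$ second, and the others in the natural order. It is population monotonic. For the group $\{1,2,3\}$ and endowment $1$, faithfulness makes $\Lambda(P^j)$ give everything to $j$. As $c_4=0$, population monotonicity implies
$$\Lambda(P^j)(N,c,1,h)=e_j\qquad(j=1,2).\tag{7}$$

For each population $M$ and claims vector $y$ with $\sum_iy_i\ge2$, choose an allocation $w(M,y)$ of the endowment $2$ such that
$$w(M,y)\ge\max\{P^1(M,y,1),P^2(M,y,1)\}.$$
This is possible because the right-hand side is at most $y$ and sums to at most $2$. For $(N,\tilde c)$ the right-hand side is $e_4$, and we choose $w(N,\tilde c)=e_3+e_4$.

For $j=1,2$, let $R^j$ equal $P^j$ when the claims sum to less than $2$. Otherwise, let its awards follow the polygonal path through $0$, $P^j(M,y,1)$, $w(M,y)$ and $y$ as the endowment grows. Let $R^3$ be as $R^1$, except that its path for $(N,\tilde c)$ passes through $e_3$ instead of $e_4$. All three rules are resource monotonic.

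For $j=1,2$, the rules $R^j$ and $P^j$ agree on all problems with endowment $1$. By locality and (7), $\Lambda(R^j)(N,c,1,h)=e_j$. By faithfulness, the same equality holds for $j=3$.

The three rules agree on all problems with endowment $2$. By locality, their extensions select a common allocation $x$ for $(N,c,2,h)$. Resource monotonicity gives $x_j\ge1$ for $j=1,2,3$, which is impossible with an endowment of $2$. ∎

## 5 Final remarks

We have determined how far the preservation results for the historical operator can be improved by faithful operators. One axiom, population monotonicity, can be added, and no other on the GMMS list can. Preserving it takes $n-1$ evaluations of the rule in the worst case. Preserving it together with resource monotonicity also takes information about other endowments. In this sense the historical operator is maximal: no local faithful operator preserves a strictly larger subset of the fourteen axioms. For a rule that is known to be population monotonic, however, the exit operator retains that axiom and gives up none of the seven.

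Our results concern preservation in the usual sense, which quantifies over all rules that satisfy an axiom. The counterexample for claims monotonicity satisfies the eight preservable axioms. Those for composition up and consistency are neither anonymous nor continuous, and we make no claim about these two axioms on narrower classes of rules. Likewise, the bound in Theorem 4 concerns operators that must work for every population monotonic rule.

Finally, the operator in Theorem 3 is defined by cases, according to a global property of the rule. We leave open whether a procedure with finitely many evaluations, necessarily at more than one endowment, can preserve all eight axioms.
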